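# How Fast May the Parameter of a Descent-projection Method Grow?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The descent-projection method of Sun and Liu for monotone structured variational inequalities uses a line search that does not limit its parameter $\beta_k$ in terms of the constraint matrices. Hence $\beta_k$ may tend to infinity, and we determine what the method then computes. For continuous monotone problems with a primal-dual solution, the primal iterates always converge to a feasible point. If $\sum\beta_k^{-1}=\infty$, the multipliers converge to an optimal multiplier, provided that the solution set is bounded or the problem is a convex program. If $\sum\beta_k^{-2}=\infty$, the whole sequence converges to a solution. Both exponents are sharp on every nondegenerate linear program, the second one provided that the effective relaxation factor is not 1. For the factor 1, sharpness is shown by an example. It follows that the published convergence theorem for the method is false as stated. We prove that it holds for strictly monotone mappings.

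**Keywords**—variational inequalities, projection and contraction method, unbounded parameters, linear programming.

## I. Introduction

Given a nonempty closed convex set $\Omega\subseteq R^N$ and a mapping $F$, the variational inequality problem asks for $u^*\in\Omega$ with

$$(u-u^*)^\top F(u^*)\ge0,\quad\forall u\in\Omega.\tag{1}$$

We study the structured case

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad\Omega=\{u\in U\mid Mu=b\},$$

where $U=X\times Y$ and $M=(A\ \ B)\in R^{r\times N}$. A multiplier $\lambda$ for the linear constraints leads to the problem VI$(Q,W)$ of finding $w^*\in W=U\times R^r$ with

$$(w-w^*)^\top Q(w^*)\ge0,\quad\forall w\in W,\tag{2}$$

where

$$w=\begin{pmatrix}u\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}F(u)-M^\top\lambda\\Mu-b\end{pmatrix}.$$

The projection and contraction methods of Solodov and Tseng [1] and He [2] compute a predictor $P_W[w^k-\beta_kQ(w^k)]$ and derive a descent direction from it. Sun and Liu [3] adapted this scheme to (2) and, following Yu, Shao and Wang [4], added a normalized multiple of $Q(w^k)$ to the direction. Their line search measures the variation of $f$ and $g$ only, and their rule for enlarging $\beta_k$ has no cap. On a linear program, $\beta_k$ therefore grows geometrically.

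It is known that a skew linear coupling need not restrict the size of such a parameter. This is exploited by Alotaibi, Combettes and Shahzad [5], by Johnstone and Eckstein [6], who also treat merely continuous operators, and in the general framework of Giselsson [7]. All these analyses assume that the parameters are bounded, and the proof in [3] uses boundedness tacitly. We therefore ask: *how fast may $\beta_k$ grow, and what does the method compute when it grows faster?* To our knowledge, this has not been studied.

The answer has two thresholds. Consider a nondegenerate linear program and $\beta_k=(k+k_0)^p$ with $k_0$ large.

| Growth | Primal iterates | Multipliers and averaged predictors |
|---|---|---|
| $0\le p\le1/2$ | converge to the optimum | converge to the optimum |
| $1/2<p\le1$ | converge to a feasible point, not optimal for some starts | converge to the optimum |
| $p>1$ | converge to a feasible point, not optimal for some starts | fail for some starts |

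The failure in the middle row is proved for every such program when the effective relaxation factor $\theta$ of Section III differs from 1, and for one program when $\theta=1$. The positive results are proved for general continuous monotone problems, under the assumptions stated in Section III.

Our two conditions mirror the classical conditions for *small* parameters in the proximal point method: $\sum\beta_k^2=\infty$ for the iterates [8] and $\sum\beta_k=\infty$ for their averages [9]. The averaging argument follows Cai, Gu and He [10]. The negative result in the middle row rests on a period-two oscillation, of the kind studied for Polyak steps on planar quadratics by He, Gao, Jiang, Udell and Zhang [11].

Section II collects basic facts. Section III states the method and proves the convergence results. Section IV proves their sharpness, and Section V concludes.

## II. Preliminaries

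For $w\in W$ and $\beta>0$, define the predictor and the residual by

$$\tilde w=P_W[w-\beta Q(w)],\qquad e(w,\beta)=w-\tilde w=(e_u,e_\lambda).\tag{3}$$

Then $e_\lambda=\beta(Mu-b)$ and $\|e(w,\beta)\|\le\beta\|Q(w)\|$. The residual vanishes exactly at the solutions of (2). The vector $\nu=e/\beta-Q(w)$ has $\nu_\lambda=0$, and the characterization of the projection gives

$$\nu^\top(v-\tilde w)\le0,\quad\forall v\in W.\tag{4}$$

The projection and contraction direction is

$$h=\beta(Q(\tilde w)+\nu)=\begin{pmatrix}e_u-\beta(F(u)-F(\tilde u))+\beta M^\top e_\lambda\\e_\lambda-\beta Me_u\end{pmatrix}.\tag{5}$$

The next two facts are standard.

**Lemma 2.1** (see [3, Lemma 2.1]). If $0<\beta\le\beta'$, then

$$\|e(w,\beta)\|\le\|e(w,\beta')\|,\qquad\frac{\|e(w,\beta')\|}{\beta'}\le\frac{\|e(w,\beta)\|}{\beta}.\tag{6}$$

**Lemma 2.2** (Minty's lemma). Let $T$ be continuous and monotone on a closed convex set $V$, and let $v^*\in V$. Then $T(v^*)^\top(v-v^*)\ge0$ for all $v\in V$ if and only if $T(v)^\top(v-v^*)\ge0$ for all $v\in V$.

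**Assumptions.**

- $X$ and $Y$ are nonempty, closed and convex.
- $f$ and $g$ are continuous and monotone on $X$ and $Y$, respectively.
- The solution set $W^*$ of (2) is nonempty.

We call $\lambda$ an *optimal multiplier* if $(u,\lambda)\in W^*$ for some $u$.

## III. Algorithm and convergence

A superscript $k$ on $\tilde w,e,\nu,h$ denotes evaluation at $(w^k,\beta_k)$.

**Algorithm 3.1**

Step 0: Choose $w^0\in W$, $\gamma\in(0,2)$, $\mu,L\in(0,1)$, $\omega\in[0,1]$ and $\alpha_0>0$. Put $k=0$.

Step 1: If $w^k\in W^*$, stop.

Step 2: Let $\beta_k$ be the first of $\alpha_k,\alpha_k\mu,\alpha_k\mu^2,\dots$ for which

$$\beta_k\big(\|f(x^k)-f(\tilde x^k)\|+\|g(y^k)-g(\tilde y^k)\|\big)\le L\|e^k\|.\tag{7}$$

Step 3: Put

$$\tau_k=\omega\frac{\|e^k\|}{\|Q(w^k)\|},\quad d^k=h^k+\tau_kQ(w^k),\quad\rho_k=\frac{(1-L)\|e^k\|^2}{\|d^k\|^2}.\tag{8}$$

Step 4: Put $w^{k+1}=P_W[w^k-\gamma\rho_kd^k]$.

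Step 5: Choose any $\alpha_{k+1}\ge\min\{\beta_k,1\}$, increase $k$ by one, and return to Step 1.

We call $\theta=\gamma(1-L)\in(0,2)$ the *effective relaxation factor*. We assume that the method does not stop, since otherwise it has found a solution.

**Remark 3.1** The method of [3] has $\omega=\alpha_0=1$. It takes $\alpha_{k+1}=\beta_k/\eta$, where $\eta\in(0,1)$, if (7) holds with a second constant in place of $L$, and $\alpha_{k+1}=\beta_k$ otherwise. The choice $\omega=0$ gives the direction of [1,2].

The first lemma is the usual contraction estimate, with the dependence on $\beta_k$ made explicit.

**Lemma 3.1** The algorithm is well defined, and

$$\rho_k\ge\frac{1-L}{(3+\beta_k\|M\|)^2}.\tag{9}$$

For every $v\in W$,

$$\|w^{k+1}-v\|^2\le\|w^k-v\|^2-(2-\gamma)\theta\rho_k\|e^k\|^2-2\gamma\rho_kR_k(v),\tag{10}$$

where

$$\begin{aligned}R_k(v)&:=(h^k)^\top(\tilde w^k-v)+\tau_kQ(w^k)^\top(w^k-v)\\&\ \ge Q(v)^\top[\beta_k(\tilde w^k-v)+\tau_k(w^k-v)].\end{aligned}\tag{11}$$

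*Proof.* As $\beta\downarrow0$, the predictor tends to $w^k$, while $\|e(w^k,\beta)\|/\beta\ge\|e(w^k,1)\|>0$ by (6). Hence Step 2 terminates. Also $Q(w^k)\ne0$, since $w^k\notin W^*$.

The inequality in (11) follows from (4), (5) and the monotonicity of $Q$. The terms containing $M$ cancel in $(h^k)^\top e^k$, so (7) gives $(h^k)^\top e^k\ge(1-L)\|e^k\|^2$. Thus

$$(d^k)^\top(w^k-v)\ge(1-L)\|e^k\|^2+R_k(v).$$

For $v\in W^*$ we have $R_k(v)\ge0$, so $d^k\ne0$. Expanding $\|w^k-\gamma\rho_kd^k-v\|^2$ and using the nonexpansiveness of $P_W$ gives (10). Finally, (5), (7) and (8) give $\|d^k\|\le(3+\beta_k\|M\|)\|e^k\|$, which is (9). ∎

By (10), $\|w^k-w^*\|$ is nonincreasing for every $w^*\in W^*$, and $\sum\rho_k\|e^k\|^2<\infty$. In particular, $\{w^k\}$ is bounded, and it converges as soon as one of its cluster points is a solution. We say that the method *stalls* if $\{w^k\}$ does not converge to a solution.

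**Lemma 3.2** If the method stalls, then

$$\sum_k\rho_k\big(\|e^k\|+\|e^k\|^2+\tau_k\big)<\infty,\qquad\sum_k\beta_k^{-2}<\infty,\tag{12}$$

and

$$e^k/\beta_k\to0,\qquad F(u^k)-F(\tilde u^k)\to0.\tag{13}$$

*Proof.* No cluster point is a solution, so there is $\delta>0$ with

$$\|Q(w^k)\|\ge\|e(w^k,1)\|\ge\delta\quad\text{for all }k.$$

Suppose that $\inf\beta_k=0$. Then infinitely many $k\ge1$ satisfy $\beta_k<\min\{1,\beta_0,\dots,\beta_{k-1}\}$, and $\beta_k\to0$ along these indices. For such $k$ we have $\beta_k<\alpha_k$, so $\beta'=\beta_k/\mu$ was rejected in Step 2. Let $w'$ be the rejected predictor. Once $\beta'\le1$, (6) gives

$$\|f(x^k)-f(x')\|+\|g(y^k)-g(y')\|>L\|e(w^k,\beta')\|/\beta'\ge L\delta.$$

But $\|w^k-w'\|\le\beta'\|Q(w^k)\|\to0$. This contradicts the uniform continuity of $F$ on compact subsets of $U$.

Hence $\beta_k\ge\underline\beta$ for some $\underline\beta\in(0,1]$, and $\|e^k\|\ge\underline\beta\delta$ by (6). Since $\tau_k\le\|e^k\|/\delta$ and $\sum\rho_k\|e^k\|^2<\infty$, the first series in (12) converges. By (9), $\rho_k\beta_k^2$ is bounded away from zero, so $\sum\|e^k\|^2/\beta_k^2<\infty$. This gives the rest of (12) and, with (7), also (13). ∎

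**Theorem 3.1** For every choice in Step 5, $\{u^k\}$ converges to a point $\bar u\in\Omega$.

*Proof.* Let $v\in\Omega$. We have

$$\|d_u^k-\beta_kM^\top e_\lambda^k\|\le3\|e^k\|,\qquad\beta_k(M^\top e^k_\lambda)^\top(u^k-v)=\|e_\lambda^k\|^2.$$

Since $u^{k+1}=P_U[u^k-\gamma\rho_kd_u^k]$ and $\gamma^2\rho_k^2\|d^k\|^2=\gamma\theta\rho_k\|e^k\|^2$, it follows that

$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2+\gamma\rho_k\big(\theta\|e^k\|^2-2\|e_\lambda^k\|^2+6\|e^k\|\,\|u^k-v\|\big).\tag{14}$$

We may assume that the method stalls. The last term of (14) is then absolutely summable by (12), so $\|u^k-v\|$ converges for every $v\in\Omega$. By (13), $Mu^k-b=e_\lambda^k/\beta_k\to0$. Thus $\{u^k\}$ has a cluster point $\bar u\in\Omega$, and we conclude by taking $v=\bar u$. ∎

**Theorem 3.2** The sequence $\{w^k\}$ converges to a solution of (2) in each of the following cases:

(1) $\sum\beta_k^{-2}=\infty$;

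(2) $F$ is strictly monotone on $U$.

*Proof.* Case (1) is contained in Lemma 3.2.

In case (2), suppose that the method stalls. We first show that $e_u^k\to0$. Otherwise $\|e_u^k\|\ge\delta>0$ along a subsequence. The points $v^k=u^k-\delta e_u^k/\|e_u^k\|$ lie on the segments $[u^k,\tilde u^k]$, and we may assume that $v^k\to\bar v\in U$. Monotonicity along these segments and (13) give

$$(F(u^k)-F(v^k))^\top(u^k-v^k)\le(F(u^k)-F(\tilde u^k))^\top(u^k-v^k)\to0.$$

Hence $(F(\bar u)-F(\bar v))^\top(\bar u-\bar v)\le0$ although $\|\bar u-\bar v\|=\delta$, which is impossible.

So $\tilde u^k\to\bar u$. Along a subsequence with $\lambda^k\to\bar\lambda$, (13) gives $\nu_u^k\to M^\top\bar\lambda-F(\bar u)$. Passing to the limit in (4) and using $M\bar u=b$, we find $(\bar u,\bar\lambda)\in W^*$. This contradicts stalling. ∎

**Remark 3.2** Since $\beta_k\le\alpha_k$, the method of [3] converges under our Assumptions once $\alpha_k$ is capped at $\sqrt{k+1}$.

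A stalled run may still contain the solution. Define the *averaged predictors*

$$\hat w^K=\frac1{\Gamma_K}\sum_{k=0}^K\rho_k(\beta_k\tilde w^k+\tau_kw^k),\qquad\Gamma_K=\sum_{k=0}^K\rho_k(\beta_k+\tau_k).\tag{15}$$

**Theorem 3.3** Suppose that $\sum\beta_k^{-1}=\infty$.

(1) If $W^*$ is bounded and $\inf\beta_k>0$, then $\operatorname{dist}(\hat w^K,W^*)\to0$.

(2) If $W^*$ is bounded, or if $F$ is the gradient of a convex function, then $\{\lambda^k\}$ itself converges to an optimal multiplier.

*Proof.* (1) By (9), $\sum\rho_k\beta_k=\infty$. Summing (10) and using (11), we obtain

$$Q(v)^\top(\hat w^K-v)\le\frac{\|w^0-v\|^2}{2\gamma\Gamma_K},\quad\forall v\in W.\tag{16}$$

Suppose that $\operatorname{dist}(\hat w^K,W^*)\ge\delta>0$ for infinitely many $K$. Fix $w^*\in W^*$, and for these $K$ choose a point of $[w^*,\hat w^K]$ at distance exactly $\delta$ from $W^*$. These points form a bounded sequence. They also satisfy (16), because $Q(v)^\top(w^*-v)\le0$. By Lemma 2.2 their cluster points lie in $W^*$, a contradiction.

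(2) We may assume that the method stalls. Then $\inf\beta_k>0$, so the weights $a_k=\rho_k\beta_k$ have infinite sum. Put $\bar F=F(\bar u)$. By (13), both $F(u^k)$ and $F(\tilde u^k)$ tend to $\bar F$.

We select a solution $w^*=(u^*,\lambda^*)$ as follows. In the gradient case it is arbitrary. Otherwise it is a cluster point of $\{\hat w^K\}$, which exists by part (1). In the latter case, since $\sum\rho_k\tau_k<\infty$, the $a_k$-weighted averages of $\tilde u^k$ tend to $u^*$ along a subsequence.

Let $\Delta_k=(h^k)^\top(\tilde w^k-w^*)/\beta_k$. By (5),

$$\Delta_k=(F(\tilde u^k)-F(u^*))^\top(\tilde u^k-u^*)+Q(w^*)^\top(\tilde w^k-w^*)+(\nu_u^k)^\top(\tilde u^k-u^*),$$

and all three terms are nonnegative. By (10), $\sum a_k\Delta_k<\infty$. Hence there is a subsequence along which $\Delta_k\to0$ and $\lambda^k\to\bar\lambda$. For $v\in U$, (4) gives $(\nu_u^k)^\top(v-u^*)\le\Delta_k$. In the limit,

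$$(\bar F-M^\top\bar\lambda)^\top(v-u^*)\ge0,\quad\forall v\in U.\tag{17}$$

We claim that also

$$(F(v)-\bar F)^\top(v-u^*)\ge0,\quad\forall v\in U.\tag{18}$$

In the gradient case, cyclic monotonicity at the points $\tilde u^k,v,u^*$ gives

$$(F(v)-F(\tilde u^k))^\top(v-u^*)\ge-\Delta_k,$$

and (18) follows. In the other case, monotonicity gives

$$\begin{aligned}(F(v)-F(\tilde u^k))^\top(v-u^*)&\ge(F(v)-F(\tilde u^k))^\top(\tilde u^k-u^*)\\&\ge(F(v)-F(u^*))^\top(\tilde u^k-u^*)-\Delta_k.\end{aligned}$$

Take $a_k$-weighted averages. Those of the left side converge to the left side of (18). Those of the last expression tend to zero along a subsequence, by the choice of $u^*$. This proves (18).

Adding (17) and (18) and applying Lemma 2.2 to $F-M^\top\bar\lambda$, we get $(u^*,\bar\lambda)\in W^*$. Therefore $\|u^k-u^*\|^2+\|\lambda^k-\bar\lambda\|^2$ converges. Its first term converges by Theorem 3.1. So the second term converges too, and its limit is zero. ∎

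## IV. Sharpness on linear programs

Let $U=R^N_+$, $F\equiv c$ and $1\le r<N$. Then (1) is the linear program

$$\min\{c^\top u\mid Mu=b,\ u\ge0\}.$$

We call it *nondegenerate* if there are a solution $w^*$ and a partition $I\cup J$ of the columns such that $M_I$ is square and invertible and

$$u_I^*>0,\quad u_J^*=0,\quad c_I-M_I^\top\lambda^*=0,\quad c_J-M_J^\top\lambda^*>0.$$

In this case $W^*=\{w^*\}$ and $b\ne0$. Moreover, $c-M^\top\lambda>0$ for $\lambda=\lambda^*-\delta M_I^{-\top}(1,\dots,1)^\top$ and small $\delta>0$.

The test (7) always holds, so any sequence $\beta_k\ge1$ can be prescribed. With $Se=(M^\top e_\lambda,-Me_u)$, we have

$$\|d^k-\beta_kSe^k\|\le2\|e^k\|.\tag{19}$$

We fix a nondegenerate program and the parameters $\gamma,L,\omega$. The constants in $O(\cdot)$ below never depend on $k$ or on the sequence $\{\beta_k\}$.

**Theorem 4.1** Let $w^\circ=(u^\circ,\lambda^\circ)$, where $u^\circ\in\Omega$ and $c-M^\top\lambda^\circ>0$. For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $\sum\beta_k^{-1}\le\varepsilon$, $w^0\in W$ and $\|w^0-w^\circ\|\le\varepsilon$, then for all $k$,

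$$\|w^k-w^\circ\|\le\delta,\qquad\tilde u^k=0,\qquad\|\hat u^k\|\le\delta.$$

For small $\delta$, therefore, $\lambda^k\not\to\lambda^*$ and $\hat w^k\not\to w^*$.

*Proof.* Fix a closed ball around $w^\circ$ on which $c-M^\top\lambda>0$ and $\|Mu\|\ge\|b\|/2$. Suppose that $w^k$ lies in this ball and that $\varepsilon$ is small.

Since $\beta_k\ge1/\varepsilon$, we have $\tilde u^k=0$. Hence $e_u^k=u^k$ and $\|e^k\|=O(\beta_k)$. As $M$ has full row rank and $\|Mu^k\|\ge\|b\|/2$, we also have $\|e^k\|=O(\|Se^k\|)$. Then (19) gives $\rho_k=O(\beta_k^{-2})$ and $d_\lambda^k=O(\beta_k)$. Consequently,

$$\|\lambda^{k+1}-\lambda^k\|=O(\beta_k^{-1}).$$

In (14), $\theta\|e^k\|^2-2\|e_\lambda^k\|^2\le2\|u^k\|^2$. Thus

$$\|u^{k+1}-u^\circ\|^2\le\|u^k-u^\circ\|^2+O(\beta_k^{-1}).$$

By summation and induction, the iterates stay in the ball and $\|w^k-w^\circ\|=O(\sqrt\varepsilon)$.

Finally, $\|Q\|$ is bounded away from zero on the ball, so

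$$\tau_k/\beta_k=O(\beta_k^{-1}+\|Mu^k-b\|)=O(\sqrt\varepsilon).$$

By (15), $\hat u^k=O(\sqrt\varepsilon)$. The last assertion holds because $\lambda^\circ\ne\lambda^*$ and $u^*\ne0$. ∎

**Remark 4.1** On a linear program, the method of [3] produces $\beta_k=\eta^{-k}$. Multiplying $(M,b,c)$ by $T>0$ leaves $W^*$ unchanged and has the same effect on the iterates as using $\beta_k=T\eta^{-k}$. By Theorem 4.1, that method fails from an open set of starting points on every nondegenerate program, once the data are multiplied by a sufficiently large $T$. Hence Theorem 3.2(2) of [3] is false. The gap lies in inequality (20) of [3], whose constant is not uniform when $\beta_k$ is unbounded.

The other threshold is harder to prove. When $\sum\beta_k^{-1}=\infty$, the multipliers reach their optimum, and a long step could occur whenever $Se^k$ is small compared with $e^k$. We construct an oscillation that prevents this forever.

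**Theorem 4.2** Let $\theta\ne1$. There is $\varepsilon>0$ such that, whenever

$$\sum_k\beta_k^{-2}\le\varepsilon^2\quad\text{and}\quad|\beta_{k+1}/\beta_k-1|\le\varepsilon\ \text{ for all }k,\tag{20}$$

every neighborhood of $w^*$ contains a starting point for which $\{u^k\}$ converges to a feasible point that is not optimal. If $\theta>1$, it contains a nonempty open set of such starting points.

For the proof we introduce coordinates. Since $M_I$ is invertible, we can fix $z\in\ker M$ with $\|z\|=1$ and $z_J>0$. Let $\Pi$ be the orthogonal projector onto $\ker M$. For $q\in R^r$, let $\iota q\in R^N$ have $I$-part $q$ and $J$-part zero. Given a scale $a>0$, put

$$\xi=\frac{\Pi(u-u^*)}a,\qquad\phi_1=\frac{\beta(Mu-b)}a,\qquad\phi_2=\frac{M_I^{-1}M_Ju_J-\beta M_I^\top(\lambda-\lambda^*)}a,$$

and $\phi=(\phi_1,\phi_2)$. For fixed $a$ and $\beta$, the map $w\mapsto(\xi,\phi)$ is an affine bijection from $R^{N+r}$ onto $\ker M\times R^{2r}$. Write $(\xi^k,\phi^k)$ for its value at $(w^k,\beta_k)$.

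The matrix $H=\operatorname{diag}(MM^\top,M_I^\top M_I)$ is positive definite. For $\phi\ne0$, define

$$t(\phi)=\theta\,\frac{\|\phi_1\|^2+\|z+\iota\phi_2\|^2}{\phi^\top H\phi},\qquad\Phi(\phi)=\phi-t(\phi)H\phi.$$

**Lemma 4.1** There are $a_0,\varepsilon_0,C>0$ with the following property. Let $a\le a_0$ and $\varepsilon\le\varepsilon_0$, let (20) hold, and let $\|\xi^0-z\|\le\varepsilon$. Put $s_*=\sqrt{\theta/(2-\theta)}$. If $s_*/2\le\|\phi^j\|\le2s_*$ for $j=0,\dots,k$, then

$$\|\xi^{k+1}-z\|\le2\varepsilon,\qquad\|\phi^{k+1}-\Phi(\phi^k)\|\le C\varepsilon.$$

*Proof.* By induction, assume that $\|\xi^j-z\|\le2\varepsilon$ for $j\le k$. Consider any of these iterations, drop its index, and mark the next one by $+$. All constants are independent of $a$ and $\varepsilon$.

Since $1/\beta\le\varepsilon$, the component of $(u-u^*)/a$ orthogonal to $\ker M$ is $O(\varepsilon)$. Using $M_I^{-1}M_Jz_J=-z_I$, we obtain

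$$u=u^*+a(z+O(\varepsilon)),\qquad-\beta M_I^\top(\lambda-\lambda^*)=a(\phi_2+z_I+O(\varepsilon)).\tag{21}$$

For small $a_0$ and $\varepsilon_0$, nondegeneracy implies that $u>0$ and that $u-\beta(c-M^\top\lambda)$ is positive on $I$ and negative on $J$. So $e_u$ has $I$-part $-\beta M_I^\top(\lambda-\lambda^*)$ and $J$-part $u_J$. Therefore

$$e_u=a(z+\iota\phi_2+O(\varepsilon)),\qquad Me_u=aM_I\phi_2,\qquad e_\lambda=a\phi_1.$$

In particular, $\|Se\|^2=a^2\phi^\top H\phi$. By (19), the number $\bar t=\gamma\rho\beta^2$ equals $t(\phi)+O(\varepsilon)$, and

$$\begin{aligned}u-\gamma\rho d_u&=u-\frac{a\bar t}\beta M^\top\phi_1+O(a\beta^{-2}),\\\lambda^+&=\lambda+\frac{a\bar t}\beta M_I\phi_2+O(a\beta^{-2}).\end{aligned}\tag{22}$$

The first vector is $u^*+a(z+O(\varepsilon))$. It is positive, so it equals $u^+$.

Since $\Pi M^\top=0$, we get $\xi^+-\xi=O(\beta^{-2})$. Summation gives $\|\xi^{k+1}-z\|\le\varepsilon+O(\varepsilon^2)\le2\varepsilon$. Finally, (21), (22) and $\beta^+/\beta=1+O(\varepsilon)$ yield

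$$\phi_1^+=\phi_1-\bar tMM^\top\phi_1+O(\varepsilon),\qquad\phi_2^+=\phi_2-\bar tM_I^\top M_I\phi_2+O(\varepsilon).$$

This is the second assertion. ∎

*Proof of Theorem 4.2.* The largest eigenvalue of $H$ is $\sigma^2$, where $\sigma=\|M\|$. Let $E$ be its eigenspace, and write $\phi=\phi'+\phi''$ with $\phi'\in E$ and $\phi''\perp E$.

If $\phi\in E$, then $\|M\iota\phi_2\|=\sigma\|\iota\phi_2\|$, which forces $\iota\phi_2\perp\ker M$. Hence

$$\sigma^2t(\phi)=\theta\,\frac{1+\|\phi\|^2}{\|\phi\|^2}\quad\text{for }\phi\in E\setminus\{0\}.$$

The right side equals 2 when $\|\phi\|=s_*$. For small $\delta>0$, put

$$s(\phi)=\|\phi'\|-s_*,\qquad D=\{\phi\mid|s(\phi)|\le\delta,\ \|\phi''\|\le\delta^2\}.$$

The set $D$ lies in the annulus of Lemma 4.1. On $D$ we have $t(\phi)=t(\phi')+O(\delta^2)$ and $\sigma^2t(\phi)=2+O(\delta)$. The eigenvalues of $H$ on $E^\perp$ lie in $(0,\sigma^2)$. So there is $\chi\in(0,1)$, independent of small $\delta$, with $\|\Phi(\phi)''\|\le\chi\delta^2$ on $D$. Moreover,

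$$\|\Phi(\phi)'\|=(\sigma^2t(\phi)-1)\|\phi'\|=\frac\theta{\|\phi'\|}+(\theta-1)\|\phi'\|+O(\delta^2).$$

The function $\ell\mapsto\theta/\ell+(\theta-1)\ell$ fixes $s_*$ and has derivative $2\theta-3$ there.

Take $\varepsilon\le\min\{\varepsilon_0,1/4,(1-\chi)\delta^2/C\}$ and write $s_k=s(\phi^k)$. If $\|\xi^0-z\|\le\varepsilon$ and $\phi^0,\dots,\phi^k\in D$, Lemma 4.1 gives

$$\|(\phi^{k+1})''\|\le\delta^2,\qquad|s_{k+1}-(2\theta-3)s_k|\le C'\delta^2,\tag{23}$$

with $C'$ independent of $\delta$. Since $\theta\in(0,2)$ and $\theta\ne1$, we can fix $\delta$ so small that $C'\delta<\big||2\theta-3|-1\big|$. This also fixes $\varepsilon$. The starting points used below belong to $W$ by (21).

(i) Let $\theta>1$. Then $|2\theta-3|<1$, and (23) gives $\phi^{k+1}\in D$. Hence $\phi^k\in D$ for all $k$ whenever $\|\xi^0-z\|<\varepsilon$ and $\phi^0$ is interior to $D$. These starting points form a nonempty open set.

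(ii) Let $\theta<1$. Fix a unit vector $\phi_*\in E$, and consider the starting points given by

$$\xi^0=z,\qquad\phi^0=(s_*+\ell)\phi_*,\qquad\ell\in T_0=[-\delta,\delta].$$

We construct nested compact intervals $T_k$ such that $\phi^0,\dots,\phi^k\in D$ for $\ell\in T_k$, and $s_k$ maps $T_k$ onto $[-\delta,\delta]$. This holds for $k=0$.

Given $T_k$, the function $s_{k+1}$ is continuous on it. Since $2\theta-3<-1$, (23) shows that it takes a value above $\delta$ and a value below $-\delta$. Therefore it maps some compact subinterval $T_{k+1}$ onto $[-\delta,\delta]$. By (23), $\phi^{k+1}\in D$ on $T_{k+1}$. For $\ell\in\bigcap_kT_k$, we have $\phi^k\in D$ for all $k$.

In both cases, Lemma 4.1 gives $\|u^k-u^*\|\ge a\|\xi^k\|\ge a/2$ for all $k$. By Theorem 3.1, $\{u^k\}$ converges to a feasible point other than the unique optimum. The starting points lie within $O(a)$ of $w^*$, and $a\in(0,a_0]$ is arbitrary. ∎

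**Remark 4.2** The projection in Step 4 is never active along these trajectories. For $\omega=0$, each step is thus the $\theta$-relaxed projection onto the half-space $\{v\mid(h^k)^\top(v-\tilde w^k)\le0\}$. So Theorem 4.2 also applies to the corresponding iterations of [1,2,7], which have no final projection onto $W$.

Theorems 3.2, 3.3, 4.1 and 4.2 combine as follows.

**Corollary 4.1** Consider a nondegenerate linear program and $\beta_k=(k+k_0)^p$ with $p\ge0$. For all sufficiently large $k_0$:

(1) $\lambda^k\to\lambda^*$ from every starting point if and only if $p\le1$. The same holds for $\hat w^k\to w^*$.

(2) If $\theta\ne1$, then $w^k\to w^*$ from every starting point if and only if $p\le1/2$.

The first example below shows that the exponent $1/2$ cannot be improved for $\theta=1$ either. The second treats irregular sequences.

**Example 4.1** Let $\theta=1$, and consider $\min\{x\mid y=1,\ x,y\ge0\}$. Put $\zeta=(y-1)+i\lambda$ and $\ell=\beta|\zeta|/x$. Suppose that $0<x\le1/4$, $1/2\le\ell\le2$ and $\beta$ is large. Writing the last two coordinates as one complex number, we have

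$$e=(x,\ i\beta\zeta),\qquad d=\big(x+\tau,\ (\beta^2+i(\beta+\tau))\zeta\big),\qquad\tau=O(x).$$

Hence $\gamma\rho\beta^2=1+\ell^{-2}+O(\beta^{-2})$, and

$$0\le1-x^+/x=O(\beta^{-2}),\qquad|\zeta^+|=|\zeta|\,\ell^{-2}(1+O(\beta^{-2})).$$

It follows that

$$\log\ell_{k+1}=-\log\ell_k+\log(\beta_{k+1}/\beta_k)+O(\beta_k^{-2}).$$

Take $\beta_k=(k+k_0)^p$ with $p>1/2$, $x^0=1/4$ and $\ell_0=1$. The numbers $\log(\beta_{k+1}/\beta_k)$ are positive and decreasing, so their alternating sums are bounded by the first of them. For large $k_0$, induction gives

$$|\log\ell_k|\le\log(\beta_1/\beta_0)+O\Big(\sum_j\beta_j^{-2}\Big)\le\log2.$$

Thus the estimates apply at every step, and $\lim x^k>0$, although the optimal value is zero.

**Example 4.2** The analysis in [3] also allows a closed convex multiplier set $Z$ in place of $R^r$. The proofs of Lemmas 3.1 and 3.2, and hence of Theorem 3.2(1), remain valid in that setting.

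Take $W=R_+^2$ and $Q(x,\lambda)=(1+\lambda,1-x)$. This represents the minimization of $x\ge0$ with the constraint $x\le1$ dualized, and $W^*=\{0\}$. At $w=(x,0)$ with $0<x\le1$ and $\beta\ge2$,

$$e=(x,0),\qquad d=(x+\tau,\ \beta x+\tau(1-x)),\qquad0\le\tau\le x.$$

Hence $\lambda^+=0$ and

$$x\ge x^+\ge x\Big(1-\frac4{1+\beta^2}\Big).$$

The method therefore stalls for every $\theta$ and every sequence $\beta_k\ge2$ with $\sum\beta_k^{-2}<\infty$. In this wider class of problems, a sequence of accepted parameters $\beta_k\ge2$ guarantees convergence if and only if $\sum\beta_k^{-2}=\infty$.

## V. Conclusion

The parameter of the descent-projection method need not be bounded, but its growth decides what is computed. The primal iterates always converge to a feasible point. Divergence of $\sum\beta_k^{-1}$ makes the limiting multiplier optimal for convex programs and for problems with bounded solution sets. Divergence of $\sum\beta_k^{-2}$ gives convergence to a solution.

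Two cases remain open. We do not know whether Corollary 4.1(2) holds on every nondegenerate program when $\theta=1$. For equality constraints, we have also proved that $\sum\beta_k^{-2}=\infty$ is necessary only among slowly varying sequences, up to discarding finitely many terms.
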